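\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Guided Flow Matching for PDE Problems with Sparse Observations:\\ Optimal Convergence without an Error Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FM4PDE reconstructs PDE fields from sparse data by guiding a stochastic flow matching sampler with an observation and residual loss. Its convergence theorem, due to Zhang and Zhao, requires $O(\varepsilon^{-2}\log(1/\varepsilon))$ steps and applies only to accuracies $\varepsilon$ above a constant floor. We remove the floor and reduce the number of steps exponentially, using a strict subset of their assumptions. With a constant guidance weight, the same sampler reaches every expected loss $\varepsilon>0$ in $O(\kappa\log(1/\varepsilon))$ steps, where $\kappa$ is the Polyak--{\L}ojasiewicz condition number, and the loss is quadratic in the terminal noise level. Both rates are optimal for this sampler. For the original adaptive weights, we show that the floor is real in general, and that it disappears for regular exact velocity fields, where the complexity is $\Theta(1/\varepsilon)$. We also prove linear convergence when the data lie on a curved solution manifold, a case that the earlier assumptions exclude. For a class of nonlinear PDE problems with $m$ degrees of freedom, the exact velocity field then recovers the true solution from $O(m\log m)$ random sensors in a mesh-independent number of guided steps.
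\end{abstract}

\section{Introduction}\label{sec:intro}

In many applications of partial differential equations (PDEs), the coefficient or the solution is measured at only a few locations. The equation and the measurements then leave the field undetermined, and prior information is needed. A generative model trained on coefficient--solution pairs can supply it. The measurements and the equation are imposed during sampling, through the gradient of a loss.

\citet{zz} carry out this program with flow matching. Their stochastic sampler predicts the clean field, adds fresh noise, and takes a guidance step with weight $\zeta_k$. They choose the adaptive weights $\zeta_k=c_\zeta\delta_k$, where $\delta_k$ is the noise level at step $k$. Their main theorem bounds the expected final loss by
\begin{equation}\label{eq:old}
V_N\le C_{final}\,c_\zeta\delta_N+C_{floor},\qquad C_{floor}>0,
\end{equation}
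with $N=O(\varepsilon^{-2}\log(1/\varepsilon))$ steps for a target $\varepsilon>C_{floor}$. They regard the floor as irreducible unless an extra prediction consistency condition holds, and they argue that adaptive weights are necessary.

Bound \eqref{eq:old} does not show that the sampler ever fits the data or solves the equation. Its assumptions also exclude the exact velocity field of every square-integrable data distribution (Proposition~\ref{prop:exact}). This paper removes both limitations and determines the optimal rates.

\subsection{Related Works}

\paragraph{Guided Generative Solvers.} Differentiating a loss through the denoiser is the approach of \citet{chung}, which \citet{huang} apply to PDEs. \citet{shen} use the Polyak--{\L}ojasiewicz (PL) condition to study how a guidance step decreases the loss, and \citet{guo} analyze guidance as optimization for linear scores. \citet{hurault} proves stationarity results for plug-and-play iterations with annealed noise levels. For the sampler considered here, \eqref{eq:old} is the best bound we know.

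\paragraph{Denoisers as Projections.} \citet{khar} show that the exact denoiser approximates the projection onto a compact data manifold in $C^1$. They and \citet{rzhang} obtain $O(N^{-1/2})$ bounds on the best Riemannian gradient norm, up to a bias. Neither of these bounds needs a PL condition, and the second needs no Jacobian accuracy. \citet{leong} use a geometric noise schedule to prove linear convergence of a deterministic iteration without backpropagation. They assume linear measurements with a restricted isometry property, and treat convex sets and low-rank Gaussian mixtures. We use both the projection viewpoint and the geometric schedule. Our manifold result gives last-iterate convergence without bias for a noisy, backpropagated sampler, and allows nonlinear losses and noncompact curved manifolds.

\paragraph{Optimization under the PL Condition.} Linear convergence and finite length of gradient descent trajectories are classical \citep{polyak,karimi}, and so is the treatment of inexact gradients \citep{fs}. A potential that adds a distance to a residual norm appears in \citet{oymak}. We use such a potential to control sampler errors that grow with the iterate. \citet{yue} prove an $\Omega(\kappa\log(1/\varepsilon))$ lower bound for deterministic first-order methods, which we adapt to the noisy sampler.

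\subsection{Contributions}

\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item \textbf{Convergence without a floor.} With constant guidance, $V_N\le\varepsilon$ after $\lceil2\kappa\log(C/\varepsilon)\rceil$ steps for every $\varepsilon>0$ (Theorem~\ref{thm:main}). We drop dissipativity, the small gain condition, Jacobian conditioning, and second-order and temporal regularity of the velocity. In the setting of \eqref{eq:old}, changing only the last $O(\kappa\log(1/\delta_N))$ weights gives $V_N=O(\delta_N^2)$ (Corollary~\ref{cor:switch}).

\item \textbf{Adaptive guidance.} For regular exact velocity fields, the original weights reach any $\varepsilon>0$ in $O(1/\varepsilon)$ steps (Theorem~\ref{thm:adaptive}).

\item \textbf{Solution manifolds.} For singular data, the output converges linearly to the set of fields that lie on the data manifold and have zero loss. The rate depends on the loss only through its values on the manifold, so the stiff PDE residual does not affect it (Theorem~\ref{thm:manifold}). This yields a reconstruction guarantee (Corollary~\ref{cor:pde}).

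\item \textbf{Lower bounds.} The orders $\delta_N^2$, $\kappa\log(1/\varepsilon)$ and $1/\varepsilon$ are sharp. No analysis of the adaptive weights can remove the floor under the assumptions of \eqref{eq:old} (Appendix~\ref{apx}).
\end{enumerate}

\subsection{Paper Organization}

Section~\ref{sec:method} recalls the sampler, and Section~\ref{sec:theory} proves the upper bounds. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss their consequences and limitations. The lower bounds are in Appendix~\ref{apx}.

\section{Methodology}\label{sec:method}

\subsection{Preliminaries: Flow Matching}

Let $q$ be a data distribution on $\R^d$ with finite second moment. Take independent $X_0\sim\cN(0,I)$ and $X_1\sim q$, and put $X_t=tX_1+(1-t)X_0$. Flow matching \citep{lipman} fits a velocity field $u_t$ to the \emph{exact field} $\E[X_1-X_0\mid X_t=x]$. Any field, exact or learned, defines an endpoint prediction and its Jacobian,
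\[
\Phi_t(x):=x+(1-t)u_t(x),\qquad J_t(x):=\nabla\Phi_t(x).
\]
For the exact field, $\Phi_t(x)=\E[X_1\mid X_t=x]$.

\subsection{Solving PDEs with Flow Matching}

The vector $x$ lists the grid values of a coefficient and a solution. The guidance loss is $\cL=\zeta_{\rm obs}\cL_{\rm obs}+\zeta_{\rm pde}\cL_{\rm pde}$. Here $\cL_{\rm obs}(x)=\frac1n\sum_{j=1}^n(x(o_j)-x_{\rm obs}(o_j))^2$ is the misfit at $n$ sensors, and $\cL_{\rm pde}$ is the mean squared discrete residual.

Fix times $0\le t_0<t_1<\dots<1$ and write $\delta_k=1-t_k$. The stochastic sampler of \citet{zz}, with general weights $\zeta_k$, is
\begin{equation}\label{eq:sampler}
\hat x_k=\Phi_{t_k}(x_k),\qquad
x_{k+1}=t_{k+1}\hat x_k+\delta_{k+1}\xi_k-\zeta_kJ_{t_k}(x_k)^\top\nabla\cL(\hat x_k).
\end{equation}
The $\xi_k\sim\cN(0,I)$ are independent of each other and of $x_0$. The output is $\hat x_N$, and $V_N:=\E\,\cL(\hat x_N)$ is the quantity in \eqref{eq:old}. We keep \eqref{eq:sampler} unchanged and choose only the times and weights. These are deterministic unless stated otherwise.

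\section{Theoretical Analysis}\label{sec:theory}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|Y\|_{L^2}=(\E\|Y\|^2)^{1/2}$.

\subsection{Assumptions}

The main theorem uses two assumptions, both of which are among those of \eqref{eq:old}.

\begin{assumption}[Velocity Field]\label{ass:u}
Each $u_t$ is $C^1$, and $\|u_t(x)\|\le B(1+\|x\|)$ and $\|\nabla u_t(x)\|\le B$ for all $t\in[0,1]$ and $x\in\R^d$.
\end{assumption}

\begin{assumption}[Loss Function]\label{ass:L}
The loss $\cL\ge0$ has an $L$-Lipschitz gradient, vanishes at some $x^*$, and satisfies the PL condition $\|\nabla\cL\|^2\ge2\mu\cL$, where $0<\mu\le L$.
\end{assumption}

The loss may be nonconvex, and its zero set may be unbounded. We set $\kappa:=L/\mu$ and $K:=(1+B)^2$.

\subsection{Constant Guidance Analysis}

\citet{zz} point out a circularity in the analysis of constant weights: descent of the loss requires bounded iterates, and boundedness requires descent. We treat both at once through
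\[
D(x):=\sqrt{2\cL(x)/\mu},\qquad A(x):=1+\|x\|+2D(x).
\]

\begin{lemma}[Descent and Length]\label{lem:descent}
Under Assumption~\ref{ass:L}, let $0<\zeta\le1/L$ and $x^+=x-\zeta\nabla\cL(x)$. Then:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\|\nabla\cL\|\le\sqrt{\mu L}\,D$, the function $D$ is $\sqrt\kappa$-Lipschitz, and $A$ is $3\sqrt\kappa$-Lipschitz;
\item $\cL(x^++e)\le(1-\mu\zeta)\cL(x)+\|e\|^2/(2\zeta)$ for all $e\in\R^d$;
\item $A(x^+)\le A(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g=\nabla\cL(x)$. Smoothness gives $0\le\cL(x-g/L)\le\cL(x)-\|g\|^2/(2L)$, which is the first claim. It follows that $\sqrt{2(\cL+\eta)/\mu}$ has gradient norm at most $\sqrt\kappa$ for every $\eta>0$. Letting $\eta\to0$ proves (a). This part does not use the PL condition.

With $s=e-\zeta g$, smoothness gives
\[
\cL(x+s)\le\cL(x)+\inner gs+\frac{\|s\|^2}{2\zeta}=\cL(x)-\frac\zeta2\|g\|^2+\frac{\|e\|^2}{2\zeta},
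\]
and the PL condition yields (b). For (c) we may assume $D(x)>0$, since otherwise $x^+=x$. Taking $e=0$ gives $D(x^+)^2\le D(x)^2-\zeta\|g\|^2/\mu$. The PL condition reads $\|g\|\ge\mu D(x)$, so
\[
D(x)-D(x^+)\ge\frac{\zeta\|g\|^2}{2\mu D(x)}\ge\frac{\zeta\|g\|}2=\frac{\|x^+-x\|}2.\qedhere
\]
\end{proof}

\begin{lemma}[One-Step Structure]\label{lem:step}
Under Assumptions~\ref{ass:u} and~\ref{ass:L}, and for $\zeta_k\ge0$,
\[
x_{k+1}=x_k-\zeta_k\nabla\cL(x_k)+e_k,\qquad e_k=b_k+b_k'+\delta_{k+1}\xi_k,
\]
where $b_k:=t_{k+1}\hat x_k-x_k$ and $b_k'$ are functions of $x_k$ satisfying
\[
\|b_k\|\le(1+B)\delta_kA(x_k),\qquad\|b_k'\|\le L\zeta_k\,B(1+B)\delta_kA(x_k).
\]
Moreover,
\begin{equation}\label{eq:output}
\cL(\hat x_k)\le2\cL(x_k)+LB^2\delta_k^2A(x_k)^2.
\end{equation}
\end{lemma}

\begin{proof}
Put $w=\hat x_k-x_k$ and $J=J_{t_k}(x_k)$. Then $\|w\|\le B\delta_k(1+\|x_k\|)$ and $\|J-I\|\le B\delta_k$. The first bound follows from $b_k=t_{k+1}w-\delta_{k+1}x_k$. By \eqref{eq:sampler},
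\[
b_k'=-\zeta_kJ^\top\big(\nabla\cL(\hat x_k)-\nabla\cL(x_k)\big)-\zeta_k(J-I)^\top\nabla\cL(x_k).
\]
Since $\|\nabla\cL\|\le LD$, we get $\|b_k'\|\le L\zeta_k\big((1+B)\|w\|+B\delta_kD(x_k)\big)$, which gives the second bound. Finally,
\[
\cL(x_k+w)\le\cL(x_k)+\frac{\|\nabla\cL(x_k)\|^2}{2L}+L\|w\|^2\le2\cL(x_k)+L\|w\|^2.\qedhere
\]
\end{proof}

\begin{lemma}[Moment Bound without Dissipativity]\label{lem:moment}
Under Assumptions~\ref{ass:u} and~\ref{ass:L}, let $\E\|x_0\|^2<\infty$ and $0<\zeta_k\le1/L$. Define
\[
M_N:=\big(\|A(x_0)\|_{L^2}+\sqrt d\big)\prod_{k<N}\big(1+3\sqrt\kappa K\delta_k\big).
\]
Then $\|A(x_k)\|_{L^2}\le M_N$ for $k\le N$, and $\|e_k\|_{L^2}\le KM_N\delta_k$ for $k<N$.
\end{lemma}

\begin{proof}
Let $\alpha_k=\|A(x_k)\|_{L^2}+\sqrt d$. Lemma~\ref{lem:step} and $L\zeta_k\le1$ give $\|e_k\|_{L^2}\le K\delta_k\alpha_k$. By Lemma~\ref{lem:descent}(a) and (c),
\begin{equation}\label{eq:A}
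A(x_{k+1})\le A(x_k)+3\sqrt\kappa\,\|e_k\|.
\end{equation}
Hence $\alpha_{k+1}\le(1+3\sqrt\kappa K\delta_k)\alpha_k$, and both claims follow.
\end{proof}

The bound $M_N$ does not involve the weights. This allows us to keep them large while the noise decreases.

\begin{theorem}[Stochastic Convergence without a Floor]\label{thm:main}
Under Assumptions~\ref{ass:u} and~\ref{ass:L}, let $\E\|x_0\|^2<\infty$ and $0<\zeta_k\le1/L$.
\begin{enumerate}[label=(\alph*)]
\item For every time grid, with $Q_k:=\prod_{j=k}^{N-1}(1-\mu\zeta_j)$ and $Q_N:=1$,
\[
V_N\le2Q_0\,\E\cL(x_0)+K^2M_N^2\Big(L\delta_N^2+\sum_{k<N}\frac{\delta_k^2}{\zeta_k}\,Q_{k+1}\Big).
\]
\item Let $\zeta_k\equiv\zeta$ and $\delta_k=\delta_0r^k$, with any $\delta_0\in(0,1]$ and $r\in(0,1)$. Then $M_\infty:=\lim_NM_N$ is finite, and for all $N$,
\[
V_N\le C\,\max\Big\{r^2,\,1-\frac{\mu\zeta}2\Big\}^N,\qquad C:=2\,\E\cL(x_0)+\frac{3K^2M_\infty^2\delta_0^2}{\mu\zeta^2}.
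\]
In particular, $V_N=O(\delta_N^2)$ if $r^2\ge1-\mu\zeta/2$. If $\zeta=1/L$ and $r^2\le1-1/(2\kappa)$, then for every $\varepsilon>0$,
\[
V_N\le\varepsilon\quad\text{whenever}\quad N\ge2\kappa\log(C/\varepsilon).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $U_k=\E\cL(x_k)$. Lemmas~\ref{lem:descent}(b) and~\ref{lem:moment} give
\[
U_{k+1}\le(1-\mu\zeta_k)U_k+\frac{K^2M_N^2\delta_k^2}{2\zeta_k},\qquad k<N.
\]
By \eqref{eq:output}, $V_N\le2U_N+LK^2M_N^2\delta_N^2$. Unrolling the recursion proves (a).

In (b), $M_\infty<\infty$ because $\sum_k\delta_k<\infty$. Let $\gamma=\max\{r^2,1-\mu\zeta/2\}$. Then $Q_0\le\gamma^N$, $\delta_k^2\le\delta_0^2\gamma^k$, and
\[
\sum_{k<N}\gamma^k(1-\mu\zeta)^{N-1-k}\le\frac{\gamma^N}{\gamma-(1-\mu\zeta)}\le\frac{2\gamma^N}{\mu\zeta}.
\]
Insert these bounds into (a) and use $L\le1/(\mu\zeta^2)$.
\end{proof}

\begin{remark}[Size of the Constant]\label{rem:const}
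The theorem includes the standard start $t_0=0$, $x_0\sim\cN(0,I)$. For $r\le1/\sqrt2$, the product in $M_\infty$ has logarithm $O(\log^2(2\kappa K))$. Thus $d$, $B$ and $\|x^*\|$ affect the step count only through logarithms. If $\E\cL(x_0)>0$ and $\delta_0$ is small enough, then $C\le3\,\E\cL(x_0)$. In that case $\lceil2\kappa\log(3/\varepsilon)\rceil$ steps reduce the loss by the factor $\varepsilon$, which matches Theorem~\ref{thm:steps}.
\end{remark}

A geometric grid is not essential. One can keep an existing run and modify only its last few weights.

\begin{corollary}[Switching to Constant Guidance]\label{cor:switch}
Under Assumptions~\ref{ass:u} and~\ref{ass:L}, let $N':=\lceil2\kappa\log(1/\delta_N)\rceil\le N$. Generate $x_{N-N'}$ by any procedure with $\E\|x_{N-N'}\|^2\le W$, and then apply \eqref{eq:sampler} with $\zeta_k=1/L$. If $\delta_{N-j}\le c_1(1+j)\delta_N$ for $0\le j\le N'$, then
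\[
V_N\le C'\delta_N^2,
\]
where $C'$ depends only on $B,L,\mu,d,\|x^*\|,W$ and $c_1$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(a) from step $N-N'$. The remaining noise levels sum to at most $c_1(N'+1)^2\delta_N$, which is bounded uniformly over $\delta_N\in(0,1)$. Also $D(x)\le\sqrt\kappa\|x-x^*\|$. Hence the initial loss and the moment constant are bounded in terms of the listed parameters. The initial loss is multiplied by $(1-1/\kappa)^{N'}\le\delta_N^2$. The sum in (a) is at most $Lc_1^2\delta_N^2\sum_{j\ge1}(1+j)^2(1-1/\kappa)^{j-1}$.
\end{proof}

\begin{remark}[Comparison on the Same Grid]
Under the hypotheses of \eqref{eq:old}, the second moment lemma of \citet{zz} bounds $\E\|x_k\|^2$ independently of $N$ and $\delta_N$. Their final phase has at least order $\delta_N^{-1}\log(1/\delta_N)$ steps, all with $\delta_k\le c_0c_\zeta\delta_N$ for a fixed $c_0$. For small $\delta_N$, Corollary~\ref{cor:switch} therefore applies on their grid and replaces the right side of \eqref{eq:old} by $C'\delta_N^2$. On the uniform grid $t_k=k/(N+2)$ it gives $V_N=O(N^{-2})$. It also applies to a hybrid sampler, since it needs only a second moment bound from the earlier steps.
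\end{remark}

\subsection{Adaptive Guidance Analysis}

We return to the weights $\zeta_k=c_\zeta\delta_k$. Their floor is real for some fields (Proposition~\ref{prop:floor}). Exact fields have an additional property that removes it.

\begin{proposition}[Terminal Value of an Exact Field]\label{prop:exact}
Suppose the exact field of $q$ is continuous on $[0,1]\times\R^d$ and satisfies Assumption~\ref{ass:u}. Then $q$ is absolutely continuous with full support, and $u_1(x)=x$ for all $x$.
\end{proposition}

\begin{proof}
The laws of $X_t$ solve the continuity equation for $u_t$. Since $u_t$ is Lipschitz, they are the images of $\cN(0,I)$ under its flow \citep[Section~8.1]{ags}. The time-one flow is a bi-Lipschitz bijection of $\R^d$, which gives the first claim.

For continuous $\varphi$ with compact support, $\E[\varphi(X_t)u_t(X_t)]=\E[\varphi(X_t)(X_1-X_0)]$. Letting $t\to1$ gives $\E[\varphi(X_1)u_1(X_1)]=\E[\varphi(X_1)X_1]$. Thus $u_1(x)=x$ for $q$-almost every $x$, and everywhere by continuity.
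\end{proof}

Bound \eqref{eq:old} assumes this regularity together with dissipativity, which forces $\inner x{u_1(x)}<0$ for large $x$. No exact field satisfies both. On the other hand, an exact field with the temporal Lipschitz bound assumed there satisfies, after enlarging $B$,
\begin{equation}\label{eq:endpoint}
\|u_t(x)-x\|\le B(1-t)(1+\|x\|)\quad\text{for all }t,x.
\end{equation}

\begin{theorem}[Convergence with Adaptive Guidance]\label{thm:adaptive}
Suppose Assumptions~\ref{ass:u} and~\ref{ass:L} and condition \eqref{eq:endpoint} hold, and $\E\|x_0\|^2<\infty$. Let $\zeta_k=c_\zeta\delta_k$ with $0<c_\zeta\le1/L$, and let $\delta_k=k_0/(k+k_0)$ with $k_0\ge2/(\mu c_\zeta)$. Then $V_N=O(1/N)$.
\end{theorem}

\begin{proof}
On this grid $\delta_k-\delta_{k+1}=\delta_k\delta_{k+1}/k_0$, so
\[
b_k=-(1-1/k_0)\delta_k\delta_{k+1}x_k+t_{k+1}\delta_k\big(u_{t_k}(x_k)-x_k\big).
\]
By \eqref{eq:endpoint}, $\|b_k\|\le(1+B)\delta_k^2A(x_k)$. Since $L\zeta_k\le\delta_k$, Lemma~\ref{lem:step} gives $\|b_k+b_k'\|\le K\delta_k^2A(x_k)$. With $\alpha_k=\|A(x_k)\|_{L^2}$, inequality \eqref{eq:A} yields
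\[
\alpha_{k+1}\le(1+3\sqrt\kappa K\delta_k^2)\alpha_k+3\sqrt{\kappa d}\,\delta_k.
\]
Because $\sum_k\delta_k^2<\infty$, we obtain $\alpha_k=O(\log(k+2))$, and so $\sup_k\delta_k\alpha_k^2<\infty$.

By smoothness, the independent centered noise $\delta_{k+1}\xi_k$ raises the expected loss by at most $Ld\delta_k^2/2$. Put $U_k=\E\cL(x_k)$ and $j=k+k_0\ge2$. Lemma~\ref{lem:descent}(b) with $e=b_k+b_k'$ gives
\[
U_{k+1}\le(1-\mu c_\zeta\delta_k)U_k+\frac{K^2\delta_k^3\alpha_k^2}{2c_\zeta}+\frac{Ld\delta_k^2}2\le\Big(1-\frac2j\Big)U_k+\frac{C_1}{j^2},
\]
where $C_1$ does not depend on $k$ and may be taken at least $k_0U_0$. Since $(j-1)/j^2\le1/(j+1)$, induction gives $U_k\le C_1/(k+k_0)$. Inequality \eqref{eq:output} completes the proof.
\end{proof}

\subsection{Solution Manifold Analysis}\label{sec:manifold}

Training pairs that solve a discretized PDE lie on a lower-dimensional set. By Proposition~\ref{prop:exact}, their exact field cannot be regular up to $t=1$. We therefore replace Assumptions~\ref{ass:u} and~\ref{ass:L}.

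Let $\cM\subset\R^d$ be an $m$-dimensional embedded $C^3$ submanifold without boundary that is closed as a set. Let $P_p$ be the orthogonal projection onto its tangent space $T_p$. Suppose $\cM$ has reach at least $\tau\in(0,\infty)$, meaning that every $x$ with $\dist(x,\cM)<\tau$ has a unique nearest point $\pi(x)\in\cM$. We use three standard facts.
\begin{enumerate}[label=(G\arabic*),itemsep=1pt]
\item The reach is at least $\tau$ if and only if $\|(I-P_p)(z-p)\|\le\|z-p\|^2/(2\tau)$ for all $p,z\in\cM$ \citep[Theorem~4.18]{federer}. In particular, the second fundamental form satisfies $\|\mathrm{II}_p(v,v)\|\le\|v\|^2/\tau$.
\item The map $\pi$ is $\tau/(\tau-s)$-Lipschitz on $\{\dist(\cdot,\cM)\le s\}$ for $s<\tau$ \citep[Theorem~4.8]{federer}.
\item The map $\pi$ is $C^2$ on $\{\dist(\cdot,\cM)<\tau\}$, and $\nabla\pi(x)=H_x^{-1}P_p$ with $p=\pi(x)$. Here $H_x$ is the symmetric operator on $T_p$ with $\inner{H_xv}v=\|v\|^2-\inner{x-p}{\mathrm{II}_p(v,v)}$ \citep{ls}.
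\end{enumerate}
A geodesic with initial velocity $v\in T_p$ has acceleration at most $\|v\|^2/\tau$. Following it for unit time gives
\begin{equation}\label{eq:tangent}
\dist(p+v,\cM)\le\|v\|^2/(2\tau).
\end{equation}
Fix a center $x^\circ$ and a radius $R$, and define the compact sets
\[
\cM_R:=\{p\in\cM:\|p-x^\circ\|\le R\},\qquad\mathcal U:=\{x:\dist(x,\cM)\le\tau/5,\ \pi(x)\in\cM_R\}.
\]

\begin{assumption}[Loss on the Manifold]\label{ass:LM}
The loss $\cL$ has a locally Lipschitz gradient. On $\cM$ it agrees with a function $\ell:\R^d\to[0,\infty)$ whose gradient is $L$-Lipschitz. For some $0<\mu\le L$, we have $\|P_p\nabla\ell(p)\|^2\ge2\mu\ell(p)$ for all $p\in\cM_R$.
\end{assumption}

\begin{assumption}[Prediction near the Manifold]\label{ass:Phi}
There are $B$ and $\bar\delta>0$ such that, for $x\in\mathcal U$ and $0<1-t\le\bar\delta$,
\[
\|\Phi_t(x)-\pi(x)\|\le B(1-t),\qquad\|J_t(x)-\nabla\pi(x)\|\le B(1-t).
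\]
\end{assumption}

For $\cM=\R^d$ these are local versions of the earlier assumptions. In this subsection $\kappa=L/\mu$ and $D=\sqrt{2\ell/\mu}$ refer to $\ell$, and Lemma~\ref{lem:descent}(a) still holds for $\ell$. Write $\mathcal Z:=\{p\in\cM:\cL(p)=0\}$.

We first verify Assumption~\ref{ass:Phi} for exact fields. \citet[Theorem~1]{khar} prove such an estimate for compact $\cM$, with an extra logarithmic factor. Like them, we use Laplace's method.

\begin{lemma}[Exact Fields]\label{lem:laplace}
Suppose $q$ has a positive, locally Lipschitz density $\varrho$ with respect to the volume measure of $\cM$. Then its exact field satisfies Assumption~\ref{ass:Phi} for every $x^\circ$ and $R$.
\end{lemma}

\begin{proof}
Let $x\in\mathcal U$, $y=x/t$ and $\sigma=(1-t)/t$. For $t$ near $1$ we have $\|y-x\|\le\tau/4$, so $y$ stays in a compact set within distance $\tau/2$ of $\cM$. All constants below are uniform on that set. Put $p=\pi(y)$ and
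\[
\Theta(z):=\tfrac12\|z-p\|^2-\inner{y-p}{z-p}\ge\tfrac14\|z-p\|^2,\qquad z\in\cM,
\]
where the inequality follows from (G1). The law of $X_1$ given $X_t=x$ is proportional to $e^{-\Theta(z)/\sigma^2}q(dz)$. Its mean is $\Phi_t(x)$, and differentiating the mean shows that its covariance is $t\sigma^2J_t(x)$.

By compactness, there is $s>0$ such that the points of $\cM$ within distance $s$ of $p$ are covered by a graph chart $z(v)=p+v+n_p(v)$, with $v\in T_p$ and $\|v\|\le s$. The maps $n_p$ take values in $T_p^\perp$, vanish at $0$ together with their first derivatives, and are uniformly bounded in $C^3$. Thus $\Theta(z(v))=\frac12\inner{H_yv}v+O(\|v\|^3)$, and $\frac12I\preceq H_y\preceq\frac32I$.

Substitute $v=\sigma w$. Both $\Theta/\sigma^2$ and $\frac12\inner{H_yw}w$ are at least $\|w\|^2/4$, so
\[
\big|e^{-\Theta(z(\sigma w))/\sigma^2}-e^{-\inner{H_yw}w/2}\big|=O\big(\sigma\|w\|^3e^{-\|w\|^2/4}\big).
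\]
In the chart, $q$ has density $\varrho(p)(1+O(\sigma\|w\|))$, and $(z-p)/\sigma=w+O(\sigma\|w\|^2)$. For $j=0,1,2$ it follows that
\[
\frac1{\sigma^m\varrho(p)}\int\Big(\frac{z-p}\sigma\Big)^{\otimes j}e^{-\Theta(z)/\sigma^2}q(dz)=\int_{T_p}w^{\otimes j}e^{-\inner{H_yw}w/2}\,dw+O(\sigma).
\]
Here the region outside the chart contributes $O(\sigma^{-m}e^{-s^2/(8\sigma^2)})$ to either side, since $q$ is a probability measure.

Taking ratios gives $\Phi_t(x)=\pi(y)+O(\sigma^2)$ and $tJ_t(x)=H_y^{-1}P_p+O(\sigma)$. By (G3), the last expression is $\nabla\pi(y)+O(\sigma)$. The claim follows because $\pi$ is $C^2$ and $\|y-x\|=O(1-t)$.
\end{proof}

Next, fix a level $\bar D>0$ and a weight
\begin{equation}\label{eq:zeta}
0<\zeta\le\min\Big\{\frac1{2L},\ \frac\tau{13\sqrt{\mu L}\,\bar D}\Big\},\qquad\rho:=\frac{\mu\zeta}4.
\end{equation}

\begin{lemma}[Descent and Length on the Manifold]\label{lem:ideal}
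Under Assumption~\ref{ass:LM}, let $x\in\mathcal U$ and $p=\pi(x)$, with $D(p)\le\frac54\bar D$. Put $v=-\zeta\nabla\pi(x)^\top\nabla\cL(p)$. Then $\dist(p+v,\cM)\le\tau/128$, and $p^+=\pi(p+v)$ satisfies
\[
D(p^+)\le(1-\rho)D(p),\qquad\|p^+-p\|\le3\big(D(p)-D(p^+)\big).
\]
Moreover, $\dist(p,\mathcal Z)\le3D(p)$.
\end{lemma}

\begin{proof}
Since $\cL=\ell$ on $\cM$, their tangential gradients agree. By (G3), $v=-\zeta H_x^{-1}g$ with $g=P_p\nabla\ell(p)$. If $D(p)=0$, then $v=0$ and all claims hold. Assume $D(p)>0$.

The spectrum of $H_x$ lies in $[\frac45,\frac65]$, and $\mu D(p)\le\|g\|\le\sqrt{\mu L}\,D(p)$. By \eqref{eq:zeta}, $\zeta\sqrt{\mu L}\,D(p)\le\tau/10$. Hence
\[
\tfrac56\mu\zeta D(p)\le\|v\|\le\tau/8,
\]
and \eqref{eq:tangent} gives $\|p^+-(p+v)\|\le\|v\|^2/(2\tau)\le\tau/128$.

Since $\inner gv=-\inner{H_xv}v/\zeta$ and $L\le1/(2\zeta)$, smoothness gives $\ell(p+v)\le\ell(p)-\|v\|^2/(2\zeta)$. Taking square roots and using the Lipschitz bound on $D$,
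\[
D(p)-D(p^+)\ge\frac{\|v\|^2}{2\mu\zeta D(p)}-\frac{\sqrt\kappa\|v\|^2}{2\tau}\ge\frac9{20}\,\frac{\|v\|^2}{\mu\zeta D(p)}\ge\frac38\|v\|\ge\rho D(p).
\]
Together with $\|p^+-p\|\le\frac{17}{16}\|v\|$, this proves the two displayed claims.

Now repeat the step starting from $x=p$, then from the resulting point of $\cM$, and so on. Provided $\|p-x^\circ\|+3D(p)\le R$, the length bound keeps all these points in $\cM_R$. The path has length at most $3D(p)$ and $D$ tends to zero along it, so it converges to a point of $\mathcal Z$. The last claim of the lemma is asserted, and will be used, only under this proviso.
\end{proof}

\begin{theorem}[Convergence on a Solution Manifold]\label{thm:manifold}
Under Assumptions~\ref{ass:LM} and~\ref{ass:Phi}, run \eqref{eq:sampler} with $\delta_0\le\bar\delta$ and a constant weight satisfying \eqref{eq:zeta}. Suppose
\[
\dist(x_0,\cM)\le\tau/5,\qquad D(\pi(x_0))\le\bar D,\qquad\|\pi(x_0)-x^\circ\|+4\bar D\le R.
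\]
Let $\Lambda$ bound the norm and the Lipschitz constant of $\nabla\cL$ on the ball of radius $R+B$ about $x^\circ$. For $\beta\in(0,1)$ put
\[
\epsilon_k:=\delta_k\Big(B+\|x^\circ\|+R+3\zeta\Lambda B+\sqrt d+\sqrt{2\log(2(k+1)^2/\beta)}\Big).
\]
If $\sum_k\epsilon_k\le\min\{\tau/6,\ \bar D/(5\sqrt\kappa)\}$, then with probability at least $1-\beta$, for all $N\ge1$,
\begin{equation}\label{eq:manifold}
\dist(\hat x_N,\mathcal Z)\le3(1-\rho)^N\bar D+5\sqrt\kappa\sum_{k<N}(1-\rho)^{N-1-k}\epsilon_k.
\end{equation}
In particular, let $\delta_k=\delta_0r^k$ with $0<r<1-\rho$. If $\delta_0$ is below a positive threshold independent of $N$ and $x_0$, then with the same probability
\[
\dist(\hat x_N,\mathcal Z)\le4(1-\rho)^N\bar D\quad\text{for all }N\ge1.
\]
\end{theorem}

\begin{proof}
By Gaussian concentration and a union bound, with probability at least $1-\beta$ we have $\|\xi_k\|\le\sqrt d+\sqrt{2\log(2(k+1)^2/\beta)}$ for all $k$. We work on this event.

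Write $p_k=\pi(x_k)$ and $A_k=\|p_k-x^\circ\|+3D(p_k)$. We show by induction that
\begin{equation}\label{eq:ind}
\dist(x_k,\cM)\le\frac\tau5,\qquad D(p_k)\le\bar D+\frac54\sqrt\kappa\sum_{j<k}\epsilon_j,\qquad A_k\le A_0+5\sqrt\kappa\sum_{j<k}\epsilon_j.
\end{equation}
This holds for $k=0$. If it holds at $k$, then $D(p_k)\le\frac54\bar D$ and $A_k\le R$. Thus $x_k\in\mathcal U$, and Lemma~\ref{lem:ideal} provides $v_k$ and $p_k^+$. By \eqref{eq:sampler},
\begin{align*}
x_{k+1}-(p_k+v_k)={}&\delta_{k+1}\xi_k+t_{k+1}(\hat x_k-p_k)-\delta_{k+1}p_k-\zeta\big(J_{t_k}(x_k)-\nabla\pi(x_k)\big)^\top\nabla\cL(\hat x_k)\\
&-\zeta\nabla\pi(x_k)^\top\big(\nabla\cL(\hat x_k)-\nabla\cL(p_k)\big).
\end{align*}
Assumption~\ref{ass:Phi} and $\|\nabla\pi(x_k)\|\le\frac54$ bound the norm of the right side by $\epsilon_k$. Hence $\dist(x_{k+1},\cM)\le\tau/128+\tau/6<\tau/5$, and (G2) gives $\|p_{k+1}-p_k^+\|\le\frac54\epsilon_k$. By Lemma~\ref{lem:ideal},
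\[
D(p_{k+1})\le(1-\rho)D(p_k)+\tfrac54\sqrt\kappa\,\epsilon_k,\qquad A_{k+1}\le A_k+\tfrac54(1+3\sqrt\kappa)\epsilon_k.
\]
This proves \eqref{eq:ind} at $k+1$.

Since $A_N\le R$, the distance bound of Lemma~\ref{lem:ideal} applies at $p_N$, and $\dist(\hat x_N,\mathcal Z)\le B\delta_N+3D(p_N)$. Unrolling the recursion for $D$ and using $B\delta_N\le\epsilon_{N-1}$ gives \eqref{eq:manifold}. On the geometric grid, $\sum_k(1-\rho)^{-1-k}\epsilon_k$ is a finite multiple of $\delta_0$, which proves the last statement.
\end{proof}

The constants $B$, $\Lambda$ and $d$ restrict the initial noise level but do not appear in $\rho$. We use this to obtain a mesh-independent reconstruction result.

Write $x=(a,a')$, where $a\in\R^{n_g}$ is the observed component. Suppose $a$ ranges over an $m$-dimensional subspace $E$ and the PDE determines $a'=S(a)$. Assume $S$ is $C^3$ on $E$, with $\|\nabla S\|\le s_1$ and $\|\nabla^2S[w,w]\|\le s_2\|w\|^2$. Let $\cM$ be the graph of $S$, and let $\cL_{\rm pde}$ be $C^2$ and vanish on $\cM$. Finally, let the columns of $\Psi\in\R^{n_g\times m}$ be an orthonormal basis of $E$, and suppose its rows satisfy $n_g\|\Psi_i\|^2\le\nu m$.

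\begin{corollary}[Reconstruction from Random Sensors]\label{cor:pde}
In this setting, let $q$ be as in Lemma~\ref{lem:laplace} and use its exact field. Fix $x^\dagger=(a^\dagger,S(a^\dagger))\in\cM$ and $R_0>0$ with $\mathbb P(\|X_1-x^\dagger\|>R_0)\le\beta$. Observe $a^\dagger$ at
\[
n\ge10\,\nu m\log(2m/\beta)
\]
independent uniform grid points. Take $\zeta_{\rm obs}=n_g/2$, any $\zeta_{\rm pde}\ge0$, $\zeta_k=1/(39(1+s_2R_0))$ and $\delta_k=\delta_0(3/4)^k$. Draw $x_0$ from the law of $X_{t_0}$. If $\delta_0$ is small enough, then with probability at least $1-4\beta$, for all $N\ge1$,
\[
\|\hat x_N-x^\dagger\|\le14\sqrt{1+s_1^2}\;R_0\exp\Big(-\frac N{312(1+s_1^2)(1+s_2R_0)}\Big).
\]
\end{corollary}

\begin{proof}
Taylor's theorem gives $\|(I-P_p)(z-p)\|\le\frac{s_2}2\|z-p\|^2$ on $\cM$. By (G1), we may take $\tau=R_0/(1+s_2R_0)$.

The matrix $G=\frac{n_g}n\sum_j\Psi_{o_j}^\top\Psi_{o_j}$ has mean $I$ and independent positive semidefinite summands of norm at most $\nu m/n$. By the matrix Chernoff bound \citep[Theorem~1.1]{tropp}, used as in \citet{cdl}, its spectrum lies in $[\frac12,\frac32]$ except with probability at most $2me^{-n/(10\nu m)}\le\beta$.

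On this event, put $\theta=\Psi^\top(a-a^\dagger)$ and $\ell(x)=\frac12\inner{G\theta}\theta$. Then $\ell=\cL$ on $\cM$, we may take $L=\frac32$, and $\mathcal Z=\{x^\dagger\}$. We have $\nabla\ell=(w,0)$, where $w=\Psi G\theta\in E$ and $\|w\|^2\ge\ell$. Testing against the tangent vector $(w,\nabla S\,w)$ gives $\|P_p\nabla\ell\|^2\ge\ell/(1+s_1^2)$. So Assumption~\ref{ass:LM} holds on all of $\cM$, with $\mu=1/(2(1+s_1^2))$ and $\kappa=3(1+s_1^2)$.

Write $x_0=X_1+\delta_0(X_0-X_1)$. For small $\delta_0$, with probability at least $1-2\beta$ we have $\|X_1-x^\dagger\|\le R_0$ and $\|x_0-X_1\|\le\tau/5$. Then $\|\pi(x_0)-x^\dagger\|\le2R_0$, so $D(\pi(x_0))\le\bar D:=2\sqrt\kappa R_0$. Since $\sqrt{\mu L}\,\bar D=3R_0$, the chosen weight satisfies \eqref{eq:zeta}.

Apply Lemma~\ref{lem:laplace} and Theorem~\ref{thm:manifold} with $x^\circ=x^\dagger$ and $R=2R_0+4\bar D$, taking $\Lambda$ uniform over the finitely many sensor placements. The bound follows from $4\bar D\le14\sqrt{1+s_1^2}\,R_0$ and $1/\rho=312(1+s_1^2)(1+s_2R_0)$.
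\end{proof}

The initial law is that of the unguided flow at time $t_0$. It can also be sampled by adding noise to one draw from $q$.

\section{Discussion}\label{sec:disc}

\subsection{Impact of the Guidance Schedule}

The term $\delta_k^2/\zeta_k$ in Theorem~\ref{thm:main}(a) explains the floor. Prediction and re-noising can displace the state by order $\delta_k$ per step, while guidance contracts at rate $\mu\zeta_k$. The two balance at a loss of order $\delta_k^2/(\mu\zeta_k^2)$, which is constant when $\zeta_k=c_\zeta\delta_k$.

There is no conflict with the lower bound $\delta_N/40$ that \citet{zz} prove for constant guidance. That bound assumes $\zeta\le\delta_N/2$, so it concerns weights that vanish with the terminal noise. Our weights do not.

\subsection{Impact of the Mesh Size}

Consider the forward problem $-\Delta_ha'+\varphi(a')=a$ on the unit square, with zero boundary values and the five-point Laplacian of mesh size $h$. Assume $\varphi\in C^3$, $\varphi'\ge0$ and $\|\varphi''\|_\infty<\infty$. By strong monotonicity and the implicit function theorem, the solution map $S$ is well defined and $C^3$.

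The eigenvalues of $-\Delta_h$ satisfy $\lambda_{jk}\ge4(j^2+k^2)$, and its unit sine eigenvectors have entries at most $2h$ in absolute value. Hence $\nabla S=(-\Delta_h+\varphi')^{-1}$ has norm at most $1/8$. Also, each row of $(-\Delta_h)^{-1}$ has squared norm at most $4h^2\sum_{j,k}\lambda_{jk}^{-2}\le h^2$. The maximum principle gives $0\le\nabla S\le(-\Delta_h)^{-1}$ entrywise, so $\|\nabla S\,w\|_\infty\le h\|w\|$. Since $\nabla^2S[w,w]=-\nabla S\,[\varphi''\cdot(\nabla S\,w)^2]$, we may take
\[
s_1=1/8,\qquad s_2=h\|\varphi''\|_\infty.
\]
If $E$ is spanned by $m$ sine modes, we may take $\nu=4$. Corollary~\ref{cor:pde} then gives error $\varepsilon R_0$ from $O(m\log(2m/\beta))$ sensors in
\[
O\big((1+\|\varphi''\|_\infty\,hR_0)\log(1/\varepsilon)\big)
\]
guided steps. Since $hR_0$ is the radius in the discrete $L^2$ norm, neither count grows under mesh refinement. By contrast, even for $\varphi=0$, the ratio of the extreme nonzero eigenvalues of $\nabla^2\cL_{\rm pde}$ has order $h^{-4}$.

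Inverse source problems for linear PDEs fit the same corollary. There $E$ is a space of solutions and $S$ is the differential operator restricted to $E$.

\section{Conclusion}\label{sec:concl}

The floor in the FM4PDE guarantee comes from the guidance schedule. With constant weights, the sampler converges at the optimal rate under weaker assumptions. When the data lie on a solution manifold, it converges at a rate set by the geometry and the loss on that manifold.

Our results concern loss and reconstruction error, and make no claim that the output follows a Bayesian posterior. The manifold theorem needs a prediction map that is accurate in $C^1$, and an initial noise level that may have to shrink with the mesh. Whether trained networks reach this accuracy is an empirical question that we have not studied.

\appendix

\section{Lower Bounds for the Stochastic Sampler}\label{apx}

Throughout this appendix $x_0\sim\cN(0,I)$. The first bound shows that the order $\delta_N^2$ is optimal on every instance with at least one sensor.

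\begin{proposition}[Terminal Noise]\label{prop:noise}
Under Assumption~\ref{ass:u}, suppose $\cL\ge\zeta_{\rm obs}\cL_{\rm obs}$, $N\ge1$ and $B\delta_N\le1$. Then for all grids and weights, $V_N\ge\zeta_{\rm obs}(1-B\delta_N)^2\delta_N^2$.
\end{proposition}

\begin{proof}
Fix a sensor $o$ and condition on all randomness except the coordinate $\xi_{N-1}(o)$. As a function of this standard normal variable, $\hat x_N(o)$ has derivative at least $(1-B\delta_N)\delta_N$. Comparing two independent copies shows that its variance is at least $(1-B\delta_N)^2\delta_N^2$. Average over the sensors.
\end{proof}

\begin{proposition}[Limits of Adaptive Guidance]\label{prop:floor}
Let $d=1$, $\delta_{k+1}\ge\delta_k/2$ and $0\le\zeta_k\le c\,\delta_k$ for $k<N$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $u_t(x)=-x$, $\cL(x)=\frac\mu2(x-1)^2$ and $\zeta_k\le1/\mu$, then $V_N\ge\mu/(2(1+\mu c)^2)$.
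\item If $u_t$ is the exact field of $\cN(0,1)$, $\cL(x)=x^2/2$ and $t_N\ge1/2$, then $V_N\ge1/(64(1+c)^2(N+1))$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Here $\hat x_k=t_kx_k$. The means $y_k=\E\hat x_k$ satisfy $y_0=0$ and
\[
y_{k+1}=t_{k+1}\big[t_{k+1}y_k+\mu\zeta_kt_k(1-y_k)\big].
\]
The right side is nondecreasing in $y_k$. Let $\vartheta=\mu c/(1+\mu c)$, so that $\mu\zeta_k(1-\vartheta)\le2\vartheta\delta_{k+1}$. If $y_k\le\vartheta$, then $y_{k+1}\le\vartheta(t_{k+1}^2+2t_{k+1}\delta_{k+1})\le\vartheta$. Jensen's inequality gives $V_N\ge\frac\mu2(1-\vartheta)^2$.

(b) Here $\hat x_k=\phi_kx_k$ with $\phi_k=t_k/(t_k^2+\delta_k^2)$. We have $\phi_k^2\le2$, $t_k\phi_k\ge1-2\delta_k$ and $\phi_N\ge1$. The update is $x_{k+1}=\lambda_kx_k+\delta_{k+1}\xi_k$ with $\lambda_k=t_{k+1}\phi_k-\zeta_k\phi_k^2$. With $C_2=4(1+c)$, we get $\lambda_k^2\ge2\lambda_k-1\ge1-C_2\delta_k$.

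Let $w_k=1/(2C_2^2(k+1))$. Then $\E x_0^2\ge w_0$, and $\E x_k^2\ge w_k$ implies
\[
\E x_{k+1}^2\ge w_k-C_2\delta_kw_k+\delta_k^2/4\ge w_k-C_2^2w_k^2\ge w_{k+1}.
\]
Hence $V_N\ge w_N/2$.
\end{proof}

All grids allowed in \eqref{eq:old} satisfy $\delta_{k+1}\ge\delta_k/2$. The instance in (a) is the example of \citet{zz} with its minimizer shifted, and it meets all their assumptions for \eqref{eq:old}. Thus a floor is unavoidable for their weights. Part (b) shows that Theorem~\ref{thm:adaptive} is sharp.

The last result transfers the rate of \citet{yue} to \eqref{eq:sampler}. We combine their geometrically decreasing scales with a monotone chain in the style of \citet{carmon}. The chain is flat near the origin, so the injected noise reveals nothing about later coordinates.

\begin{theorem}[Number of Steps]\label{thm:steps}
Let $u_t(x)=-x$, $\kappa\ge2000$ and $N\ge1$. There is a loss on $\R^{2N+2}$ satisfying Assumption~\ref{ass:L} with $L/\mu=\kappa$ such that
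\[
V_k\ge\tfrac18\,e^{-2000(N+1)/\kappa}\;\E\cL(x_0)\quad\text{for all }k\le N.
\]
This holds for every grid and all real weights, even weights that depend on the trajectory. Hence reducing the loss by a factor $\varepsilon$ takes $\Omega(\kappa\log(1/\varepsilon))$ steps in the worst case.
\end{theorem}

\begin{proof}
\emph{Construction.} Define
\[
\chi(b)=\int_{-\infty}^b(1-|s|)_+\,ds,\qquad\omega(b)=\min\{b+\tfrac12,0\}^2,\qquad F(a,b)=1-\chi(8a-3)\chi(b)+\omega(b).
\]
The factor $\chi(8a-3)$ equals $0$ for $a\le\frac14$ and $1$ for $a\ge\frac12$. The function $F$ is nonnegative and nonincreasing in each variable. Direct computation gives:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $F\le1+\omega\le1+\frac14(\partial_bF)^2$ everywhere;
\item $F=\frac12(\partial_bF)^2$ if $a\ge\frac12$ and $b\ge\frac12$;
\item $|\partial_bF|\ge\frac12$ if $a\ge\frac12>b$.
\end{enumerate}
Let $T=\kappa/1000$, $d=2N+2$ and $w_i^2=w_0^2(1-1/T)^i$, with $w_i>0$ and $w_d^2=32(N+1)d$. Set
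\[
\cL(x)=\sum_{i=1}^dw_i^2F(y_{i-1},y_i),\qquad y_0=1,\quad y_i=x(i)/w_i.
\]

\emph{Assumption~\ref{ass:L}.} The loss vanishes when all $y_i=1$. Its gradient is locally Lipschitz. Almost everywhere, its Hessian is tridiagonal with absolute row sums at most $64+3+2\cdot8$, so we may take $L=100$.

Both contributions to $\partial_i\cL$ are nonpositive, so $|\partial_i\cL|\ge w_i|\partial_bF(y_{i-1},y_i)|$. Let $j$ be the first index with $y_j<\frac12$, or $j=d+1$ if there is none. By (ii), term $i<j$ of $\cL$ is at most $\frac12(\partial_i\cL)^2$. By (i), term $i\ge j$ is at most $w_i^2+\frac14(\partial_i\cL)^2$. If $j\le d$, then (iii) gives $\sum_{i\ge j}w_i^2\le Tw_j^2\le4T(\partial_j\cL)^2$. Therefore $\cL\le5T\|\nabla\cL\|^2$, and we may take $\mu=1/(10T)=L/\kappa$.

\emph{Progress of the sampler.} Let $z_0=x_0$ and $z_{k+1}=t_{k+1}t_kz_k+\delta_{k+1}\xi_k$ be the unguided run. Its coordinates are centered with variance at most $1$. By Chebyshev's inequality and a union bound, with probability at least $\frac12$ we have $|z_k(i)|\le w_d/4$ for all $k\le N$ and $i\le d$.

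On this event, $x_k(i)=z_k(i)$ whenever $k\le N$ and $i>k$. Indeed, suppose this holds at step $k$. At the point $\hat x_k=t_kx_k$ we then have $|y_i|\le\frac14$ for all $i>k$. Hence $\partial_i\cL(\hat x_k)=0$ for $i>k+1$, and the claim passes to step $k+1$.

Consequently, for $k\le N$, each term $i\ge N+2$ of $\cL(\hat x_k)$ equals $w_i^2$ on this event. With $\Sigma=\sum_{i=1}^dw_i^2$,
\[
V_k\ge\frac12\sum_{i=N+2}^dw_i^2\ge\frac14(1-1/T)^{N+1}\,\Sigma.
\]
Finally, $w_i^2\omega(y_i)\le x(i)^2$ gives $\E\cL(x_0)\le\Sigma+d\le2\Sigma$, and $1-1/T\ge e^{-2/T}$ because $T\ge2$.
\end{proof}

\begin{table}[ht]
\footnotesize\centering
\caption{Guarantees for the sampler \eqref{eq:sampler}. The last row is a high-probability bound on the distance to $\mathcal Z$; the others concern $V_N$.}
\begin{tabular}{lllll}
\toprule
Guidance&Velocity field&Floor&Steps&Reference\\
\midrule
Adaptive&regular, dissipative&positive&$O(\varepsilon^{-2}\log(1/\varepsilon))$&\citet{zz}; Prop.~\ref{prop:floor}(a)\\
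Adaptive&Assumption~\ref{ass:u} and \eqref{eq:endpoint}&none&$\Theta(1/\varepsilon)$&Thm.~\ref{thm:adaptive}; Prop.~\ref{prop:floor}(b)\\
Constant&Assumption~\ref{ass:u}&none&$\Theta(\kappa\log(1/\varepsilon))$&Thms.~\ref{thm:main} and~\ref{thm:steps}\\
Constant&Assumption~\ref{ass:Phi}&none&$O(\rho^{-1}\log(1/\varepsilon))$&Thm.~\ref{thm:manifold}\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
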